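# A Short Proof of Recursive Feasibility for Asynchronous System Level Tube-MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous system level tube-MPC scheme of Sieber, Zanelli, Leeman, Bennani, and Zeilinger, a fast process plans with a convex combination of stored tubes while a slow process supplies new ones. We give a short, self-contained proof of their main result, that the fast process is recursively feasible for both a constant and an updated memory. The hypotheses are theirs: a linear time-invariant system with bounded additive disturbances, Toeplitz system responses, admissible terminal sets with a common gain, initial feasibility, and updates that write only to empty slots or slots of weight zero. The proof observes that the constraint set of each stored tube is robustly invariant under a linear shift that is the same for all tubes. It also avoids a step of the original argument that can fail, as a small example shows.

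**Keywords:** Predictive control, Recursive feasibility, Set invariance

## 1. Introduction

Tube-based model predictive control (MPC) protects a nominal trajectory against disturbances by tightening its constraints. Optimizing the tightening online is useful but expensive. Sieber et al. (2022) therefore divide system level tube-MPC (SLTMPC) between two processes. A *secondary process* writes tubes to a memory, and a *primary process* optimizes the nominal trajectory over a convex combination of the stored constraint sets. Their main result (Proposition 2) is that an initially feasible primary process remains feasible, also under their memory update rule.

*Contributions:* We prove this result under its original hypotheses, which Sections 2 and 3 restate, without invoking any external result. The idea is to let the usual MPC shift act on *all* sequences of states and inputs, whether or not they obey the dynamics. The dynamics then define an invariant subspace, and each memory entry defines a robustly invariant set. One identity combines these facts: its left side satisfies the dynamics and its right side satisfies the constraints. This replaces the stagewise calculations with weighted sums in the original proof. It also removes that proof's premise that the optimizer satisfies the constraints of every entry separately, which can be false.

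*Related Work:* The successor solution we use is that of Sieber et al. (2022); the simplification lies in proving it feasible. Shifting a solution and adding a disturbance response is classical (Chisci et al., 2001). For a single tube with disturbance feedback, see Kuwata et al. (2007) and Parsi et al. (2022, Proposition 2). The fusion of tubes is due to Kögel and Findeisen (2020a,b), whose argument for static tube controllers Sieber et al. (2022) adapt; we rely on the latter's account of these two papers. Sieber et al. (2024) verify a candidate solution for a different asynchronous scheme with parametric uncertainty, which we do not treat. We borrow two further ideas. Treating the shift as a linear system on the decision variables goes back to Kouvaritakis et al. (2000). Splitting a point into summands from different invariant sets is standard in interpolation-based MPC (Bacic et al., 2003).

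Section 2 fixes the notation. Section 3 describes the controller, and Section 3.4 contains the proof. Section 4 gives the example, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation and Basic Definitions

We write $(a,b)$ for stacked column vectors and $\mathbf 1$ for the vector of ones. The Minkowski sum is $\oplus$, and the Pontryagin difference is $\mathcal A\ominus\mathcal B=\{a\mid a+\mathcal B\subseteq\mathcal A\}$.

**Definition 1.** A set $\mathcal C$ is *robust positively invariant* (RPI) for $y^+=Sy+Dw$, $w\in\mathcal W$, if $Sy+Dw\in\mathcal C$ whenever $y\in\mathcal C$ and $w\in\mathcal W$.

### 2.2 Tube-based Model Predictive Control

The plant is

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W,\tag{1}$$

with constraints $x(k)\in\mathcal X\subseteq\mathbb R^n$ and $u(k)\in\mathcal U\subseteq\mathbb R^m$. The sets $\mathcal X,\mathcal U$ are compact polytopes, $\mathcal W$ is compact and convex, and all three have the origin as an interior point. The controller plans nominal states $z_0,\dots,z_N$ and inputs $v_0,\dots,v_{N-1}$ over a horizon $N\ge1$.

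## 3. System Level Tube-MPC with Asynchronous Computation

Sections 3.1–3.3 recall the scheme of Sieber et al. (2022).

### 3.1 System Level Tubes

A Toeplitz error system response consists of blocks $\Phi_x^i\in\mathbb R^{n\times n}$ and $\Phi_u^i\in\mathbb R^{m\times n}$ with

$$\Phi_x^1=I,\qquad \Phi_x^{i+1}=A\Phi_x^i+B\Phi_u^i,\quad i=1,\dots,N,\tag{2}$$

where the case $i=N$ only defines $\Gamma:=\Phi_x^{N+1}$. Its tubes are given by $\mathcal F_0^x=\{0\}$, $\mathcal F_0^u=\{0\}$, and

$$\mathcal F_i^x=\mathcal F_{i-1}^x\oplus\Phi_x^i\mathcal W,\qquad \mathcal F_i^u=\mathcal F_{i-1}^u\oplus\Phi_u^i\mathcal W,\quad i=1,\dots,N.\tag{3}$$

### 3.2 Secondary Process: Memory Entries

A terminal gain $K_f$ and a non-empty set $\mathcal X_f$ are fixed offline. A *memory entry* consists of the tubes of a response (2) and a scaling $\alpha\ge0$ such that

$$\alpha(A+BK_f)\mathcal X_f\subseteq\alpha\mathcal X_f\ominus\Gamma\mathcal W,\tag{4a}$$

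$$\alpha\mathcal X_f\subseteq\mathcal X\ominus\mathcal F_N^x,\qquad \alpha K_f\mathcal X_f\subseteq\mathcal U\ominus\mathcal F_N^u.\tag{4b}$$

The secondary process imposes (2)–(4) as constraints; its cost and timing play no role here. Since $0\in\mathcal W$, the tubes grow with $i$, so by (4b) none of the tightened sets $\mathcal X\ominus\mathcal F_i^x$, $\mathcal U\ominus\mathcal F_i^u$ is empty.

The memory $\mathtt M(k)$ has slots $j=0,\dots,M-1$, each empty or holding an entry. A subscript $j$ marks the data in slot $j$.

### 3.3 Primary Process: Nominal Trajectory Optimization

At time $k$, the primary process solves

$$\min_{\mathbf z,\mathbf v,\boldsymbol\lambda}\ z_N^\top Pz_N+\sum_{i=0}^{N-1}\big(z_i^\top Qz_i+v_i^\top Rv_i\big)+r(\boldsymbol\lambda)\tag{5a}$$

subject to, for $i=0,\dots,N-1$,

$$z_{i+1}=Az_i+Bv_i,\tag{5b}$$

$$z_i\in\bigoplus_j\lambda_j(\mathcal X\ominus\mathcal F_{i,j}^x),\quad v_i\in\bigoplus_j\lambda_j(\mathcal U\ominus\mathcal F_{i,j}^u),\quad z_N\in\bigoplus_j\lambda_j\alpha_j\mathcal X_f,\tag{5c}$$

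$$z_0=x(k),\qquad\boldsymbol\lambda\ge0,\qquad\mathbf 1^\top\boldsymbol\lambda=1.\tag{5d}$$

Here $P,Q,R$ are cost weights and $r$ is a regularizer. Sums over $j$ run over the occupied slots of $\mathtt M(k)$, and empty slots have weight zero. The solution supplies the input $u(k)=v_0$ and the weights $\boldsymbol\lambda(k)$.

**Algorithm 1 (Memory update).** Set $\mathtt M(k+1)=\mathtt M(k)$. If a new entry is available:

1. Store it in an empty slot, if there is one.
2. Otherwise, store it in a slot $j$ with $\lambda_j(k)=0$, if there is one.
3. Otherwise, discard it.

### 3.4 Theoretical Guarantees

**Assumption 1.** Problem (5) is feasible at $k=0$.

Assumption 2 of Sieber et al. (2022) asks for this with $\lambda_0=1$, and so implies Assumption 1.

**Proposition 1.** *Let Assumption 1 hold, let all memory entries satisfy (2)–(4), and let the memory be constant or updated by Algorithm 1. Then, for every disturbance sequence in $\mathcal W$, problem (5) is feasible at every $k\ge0$ along the closed loop of (1). This holds even if $u(k)$ and $\boldsymbol\lambda(k)$ are taken from an arbitrary feasible point of (5).*

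**Proof.** Stack the variables as $\mathbf y=(z_0,v_0,\dots,z_{N-1},v_{N-1},z_N)$. Let $\mathcal T$ be the subspace defined by (5b), and let

$$\mathcal C_j=\prod_{i=0}^{N-1}\Big[(\mathcal X\ominus\mathcal F_{i,j}^x)\times(\mathcal U\ominus\mathcal F_{i,j}^u)\Big]\times\alpha_j\mathcal X_f .$$

Cartesian products add factor by factor, so (5c) says $\mathbf y\in\bigoplus_j\lambda_j\mathcal C_j$. Define the linear maps

$$\begin{aligned}
\mathbf S\mathbf y&=\big(z_1,\ v_1,\ \dots,\ z_N,\ K_fz_N,\ (A+BK_f)z_N\big),\\
\mathbf D_jw&=\big(\Phi_{x,j}^1w,\ \Phi_{u,j}^1w,\ \dots,\ \Phi_{x,j}^Nw,\ \Phi_{u,j}^Nw,\ \Gamma_jw\big).
\end{aligned}$$

The shift $\mathbf S$ drops the first stage and appends a step of the dynamics, so $\mathbf S\mathcal T\subseteq\mathcal T$. Condition (2) says that $\mathbf D_jw$ lies in $\mathcal T$ and starts at $w$.

*Each $\mathcal C_j$ is RPI for $\mathbf y^+=\mathbf S\mathbf y+\mathbf D_jw$.* To see this, drop the index $j$, take $\mathbf y\in\mathcal C$ and $w\in\mathcal W$, and put $v_N=K_fz_N$. For $i=1,\dots,N$,

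$$z_i+\Phi_x^iw+\mathcal F_{i-1}^x\subseteq z_i+\mathcal F_i^x\subseteq\mathcal X,\qquad v_i+\Phi_u^iw+\mathcal F_{i-1}^u\subseteq v_i+\mathcal F_i^u\subseteq\mathcal U,$$

by (3) and $\mathbf y\in\mathcal C$, together with (4b) when $i=N$. This covers every block of $\mathbf y^+$ except the last, which lies in $\alpha\mathcal X_f$ by (4a).

Now let $(\mathbf y,\boldsymbol\lambda)$ be the feasible point used at time $k$, and write $\mathbf y=\sum_j\lambda_j\mathbf y_j$ with $\mathbf y_j\in\mathcal C_j$. By linearity,

$$\mathbf S\mathbf y+\sum_j\lambda_j\mathbf D_jw(k)\;=\;\sum_j\lambda_j\big(\mathbf S\mathbf y_j+\mathbf D_jw(k)\big).\tag{6}$$

The left side lies in $\mathcal T$ and starts at $z_1+w(k)=x(k+1)$. The right side lies in $\bigoplus_j\lambda_j\mathcal C_j$ by invariance. Algorithm 1 leaves this set unchanged, because it writes only to slots with $\lambda_j=0$, which contribute $\{0\}$. Hence the vector (6), with the same $\boldsymbol\lambda$, is feasible at time $k+1$. The claim follows by induction. ∎

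**Remark 1.** The blocks of (6) are the candidate (18) of Sieber et al. (2022). Their proof propagates the weighted sums through the dynamics, separately for the initial, intermediate, and final stages. It then regroups the sums and applies rules for Pontryagin differences. Here the first part is replaced by the fact that $\mathcal T$ is a subspace, and the constraints are checked from the definition of $\ominus$, with no weights present.

Their proof also uses $z_i^*\in\mathcal X\ominus\mathcal F_{i,j}^x$, $v_i^*\in\mathcal U\ominus\mathcal F_{i,j}^u$, and $z_N^*\in\alpha_j\mathcal X_f$ for the optimizer and each $j$. Constraint (5c) provides such memberships only for the summands $\mathbf y_j$, and these are all that (6) needs.

## 4. Numerical Example

This example is not needed for the proof. It shows that the distinction in Remark 1 matters. Take $n=m=N=2$ and

$$A=2I,\quad B=I,\quad K_f=-2I,\quad \mathcal W=\mathcal X_f=[-1,1]^2,\quad\mathcal X=5\mathcal W,\quad\mathcal U=7\mathcal W,$$

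with $Q=R=I$, $P=5I$, and $r(\boldsymbol\lambda)=12\lambda_0$. The memory holds three entries with

$$\Phi_{u,j}^1=-2E_j,\qquad\Phi_{x,j}^2=2(I-E_j),\qquad\Phi_{u,j}^2=-4(I-E_j),\qquad\Gamma_j=0,$$

and the following data.

| $j$ | $E_j$ | $\alpha_j$ | $\mathcal U\ominus\mathcal F_{1,j}^u$ |
|---|---|---|---|
| 0 | $I$ | 1 | $[-5,5]\times[-5,5]$ |
| 1 | $\mathrm{diag}(1,0)$ | 0 | $[-5,5]\times[-7,7]$ |
| 2 | $\mathrm{diag}(0,1)$ | 0 | $[-7,7]\times[-5,5]$ |

Condition (4a) holds because $A+BK_f=\Gamma_j=0$. Condition (4b) holds because $\mathcal F_{2,0}^x=\mathcal W$ and $\mathcal F_{2,0}^u=2\mathcal W$, while $\mathcal F_{2,j}^x\subseteq3\mathcal W$ and $\mathcal F_{2,j}^u\subseteq4\mathcal W$ for $j=1,2$.

At $x(0)=(5,5)$, every feasible point satisfies, componentwise,

$$(6,6)\le2z_1=z_2-v_1\le(5+\lambda_0+2\lambda_2,\ 5+\lambda_0+2\lambda_1).$$

The components on the right sum to $12$, so equality holds throughout. The feasible points are therefore

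$$\boldsymbol\lambda=\Big(t,\tfrac{1-t}2,\tfrac{1-t}2\Big),\quad v_0=-7\cdot\mathbf 1,\quad z_1=3\cdot\mathbf 1,\quad v_1=(t-6)\mathbf 1,\quad z_2=t\mathbf 1,\qquad t\in[0,1].$$

The choice $t=1$ shows that the original initial feasibility assumption holds. The cost is $12t^2-12t$ plus a constant, so the unique optimizer has $t=\tfrac12$.

Its input $v_1^*=-5.5\cdot\mathbf 1$ lies in none of the three sets in the table, and $z_2^*\notin\alpha_j\mathcal X_f$ for $j=1,2$. For $w(0)=\mathbf 1$, each vector $v_1^*+\Phi_{u,j}^1w(0)$ has a component equal to $-7.5$ and lies outside $\mathcal U$. Thus inclusion (20) of Sieber et al. (2022) fails for every $j$. Their conclusion is unaffected: in each coordinate, (6) gives $(z_0,v_0,z_1,v_1,z_2)=(4,-7,1,-2,0)$, which is feasible.

The choice $t=0$ shows why we let $\mathbf S$ act outside $\mathcal T$. The state $(5,5)$ is feasible when entries 1 and 2 are fused, but for neither of them alone. As a vertex of $\mathcal X$, it is not a convex combination of states feasible for these two entries either. So the summands $\mathbf y_j$ cannot in general be chosen to obey the dynamics, and Proposition 1 does not follow by averaging solutions of single-tube problems.

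## 5. Conclusions

Under the hypotheses of Sieber et al. (2022), recursive feasibility of asynchronous SLTMPC follows from invariance under a single linear shift. The shift, corrected by a disturbance response, preserves the subspace of nominal trajectories and the constraint set of the corresponding memory entry. Linearity carries both properties over to the fused problem, and slots of weight zero can be overwritten freely.
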